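# Exact Worst-Case Complexity of the Derivative-Free RMIL Projection Method under Hölder Continuity and Hölder Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear rate stated for the derivative-free RMIL projection method by Ibrahim et al. (Thai Journal of Mathematics 18 (2020): 212–232) assumes Lipschitz continuity and an error bound in the squared residual. These hypotheses are compatible only when every point is a solution. We find the complexity of the method for monotone $\nu$-Hölder mappings under an error bound of any compatible order $p\ge\nu$. The line search may carry a weight $\|F(z)\|^m$ with $1-1/\nu\le m\le1$; the original method has $m=0$. Convergence is Q-linear on all such problems if and only if $p=\nu$ and $m=1-1/\nu$. Otherwise, on classes with suitable fixed constants, the worst-case number of iterations needed to come within $\varepsilon$ of the solution set is $\Theta(\varepsilon^{-E})$, with an explicit exponent $E(p,\nu,m)>0$. The lower bounds come from one fixed planar problem and a family of three-dimensional problems depending on $\varepsilon$. For the squared-residual bound and $\nu=1/2$, the original method has $E=2/3$, while $m=-1$ gives a Q-linear rate.

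**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** Monotone equations, Projection method, Conjugate gradient method, Error bound, Lower complexity bound

## 1. Introduction

Monotone equations arise as optimality conditions, as subproblems of proximal methods and as models of signal recovery. Large instances are often solved by methods that use only values of the mapping. Let $C\subseteq R^n$ be closed and convex, and let $F:R^n\to R^n$ be continuous and monotone:
$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in R^n.\tag{1.1}$$
We consider the problem
$$F(x)=0,\quad x\in C,\tag{1.2}$$
whose solution set $C^*$ is assumed nonempty.

Solodov and Svaiter [1] combined a line search with a projection onto a hyperplane separating the iterate from the solutions. Their scheme has since been used with spectral and conjugate gradient directions [2, 3] and with convex constraints [4, 5]. Linear rates for these methods usually rest on Lipschitz continuity and the error bound $\gamma\,\mathrm{dist}(x,C^*)\le\|F(x)\|$.

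Ibrahim et al. [6] built such a method from the RMIL coefficient [7]. Their Theorem 3.5 states a Q-linear rate under Lipschitz continuity and the local bound $\gamma\,\mathrm{dist}(x,C^*)\le\|F(x)\|^2$. For $\gamma>0$ these conditions force $C^*=R^n$ (see Section 2). The squared bound is meaningful for Hölder mappings of exponent at most $1/2$. Since it is stronger than the usual bound near the solutions, one might expect the linear rate to survive there. We show that it does not.

Several related results are known. Global convergence can be proved without Lipschitz continuity [8]. Upper complexity bounds for Hölder mappings were given by Dang and Lan [9] for extragradient methods, and by Yoon et al. [10] for an unconstrained hyperplane projection method with a different line search. Rates under Hölder error bounds are known for proximal and averaged iterations [11–13]. To our knowledge, these works and their successors do not give matching upper and lower bounds for the line searches of [2, 3, 6] over the whole range of Hölder and error bound exponents.

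We give such bounds. Let $F$ be $\nu$-Hölder and satisfy $\|F(x)\|\ge\gamma\min\{1,\mathrm{dist}(x,C^*)\}^p$, so that the squared bound is $p=1/2$. Let the line search carry the weight $\|F(z)\|^m$, where $1-1/\nu\le m\le1$. Put
$$\alpha=2-(1-m)\nu\in[1,2],\qquad \lambda=\frac{1-\nu}{1-p}\ge1\quad(\text{for }\nu\le p<1),$$
and define $\theta$ and $E_2$ as follows.

| Case | Range | $\theta$ | $E_2$ |
|---|---|---|---|
| I | $p<1,\ \lambda<\alpha$ | $(2+\lambda-\alpha)/2<1$ | $2\lambda/\theta-2$ |
| II | $p<1,\ \lambda\ge\alpha$ | $1/(\nu+\alpha(1-p))\ge1$ | $2\alpha\theta-2$ |
| III | $p\ge1$ | $p/\nu\ge1$ | $2\alpha\theta-2$ |

Finally, set
$$E_1=\frac{\alpha p}{\nu}-1,\qquad E=\max\{E_1,E_2\}.\tag{1.3}$$
Both $E_1$ and $E_2$ vanish if $p=\nu$ and $m=1-1/\nu$, and both are positive otherwise. We prove Q-linear convergence when $E=0$. When $E>0$, the worst-case complexity on the classes of Theorem 4.4 is $\Theta(\varepsilon^{-E})$. For the method of [6], where $m=0$, some special cases are:

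| Hypotheses | $E$ |
|---|---|
| $p=1/2,\ 2/5\le\nu\le1/2$ | $(4-6\nu)/(2-\nu)$ |
| $p=1/2,\ \nu\le2/5$ | $(2-3\nu)/(2\nu)$ |
| $p=\nu$ | $2(1-\nu)/(1+\nu)$ |
| $p=1$ | $4(1-\nu)/\nu$ |

The customary argument uses only the distance from the iterate to the separating hyperplane, and leads to the exponent $2E_1$. For $\nu=1$ and $m=0$ that upper bound is standard. We show that $2E_1$ is sharp for $p\ge1$. For $p<1$ the error bound also keeps the hyperplane away from the solutions, and the sharp analysis uses this fact.

Section 2 states the algorithm and assumptions. Section 3 proves the upper bounds, Section 4 gives the problems attaining them, and Section 5 concludes.

## 2. Algorithm

Write $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. The direction of [6] is $d_0=-F_0$ and
$$d_k=-\Big(c+\frac{\|y_{k-1}\|}{\|d_{k-1}\|}\Big)F_k+\frac{F_k^Ty_{k-1}}{\|d_{k-1}\|^2}\,d_{k-1},\quad k\ge1.\tag{2.1}$$
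The norm is Euclidean, and $P_C$ is the projection onto $C$, which is nonexpansive.

**Assumption 2.1.** There are $L>0$ and $\nu\in(0,1]$ such that $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in R^n$.

**Assumption 2.2.** There are $\gamma,p>0$ such that $\|F(x)\|\ge\gamma\min\{1,\mathrm{dist}(x,C^*)\}^p$ for all $x\in R^n$.

Then $C^*=F^{-1}(0)$, which is closed and convex. We write $\bar x=P_{C^*}(x)$.

If $C^*\ne R^n$, every neighbourhood of a boundary point of $C^*$ contains points at arbitrarily small distance $d>0$ from $C^*$. At such points $\gamma d^p\le Ld^\nu$, so $p\ge\nu$. This excludes the pair $(p,\nu)=(1/2,1)$ of [6], even with a local error bound. From now on $p\ge\nu$.

**Algorithm 2.3.**

**Input.** $x_0\in R^n$, $c,\kappa,\sigma>0$, $\rho\in(0,1)$, $\varpi\in(0,2)$ and $m\in[1-1/\nu,1]$. Set $k=0$.

**Step 0.** If $F_k=0$, stop. Otherwise compute $d_k$ as above.

**Step 1.** Let $t_k$ be the largest of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ for which $z_k=x_k+t_kd_k$ satisfies
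$$-F(z_k)^Td_k\ge\sigma t_k\|F(z_k)\|^m\|d_k\|^2.\tag{2.2}$$

**Step 2.** If $F(z_k)=0$, stop. Otherwise set
$$x_{k+1}=P_C[x_k-\varpi\xi_kF(z_k)],\qquad\xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 3.** Increase $k$ by one and go to Step 0.

Here $0^0=1$, and $0^m=+\infty$ for $m<0$. The choice $m=0$ is the algorithm of [6] with zero tolerance, and $m=1$ gives the line search used in [3].

**Lemma 2.4.** *Let $c_0=\min\{c,1\}$. Then*
$$F_k^Td_k\le-c_0\|F_k\|^2,\qquad d_k\in\mathrm{span}\{F_0,\dots,F_k\},\tag{2.3}$$
*so $\|d_k\|\ge c_0\|F_k\|$. Moreover, for $k\ge1$,*
$$\|d_k\|\le\Big(c+\frac{2\|y_{k-1}\|}{c_0\|F_{k-1}\|}\Big)\|F_k\|.\tag{2.4}$$

*Proof.* The last term of (2.1) has norm at most $\|F_k\|\|y_{k-1}\|/\|d_{k-1}\|$. The claims follow by induction and the Cauchy–Schwarz inequality. ∎

Let $\mathcal P(L,\gamma,R,r)$ be the class of triples $(F,C,x_0)$, in any dimension, that satisfy (1.1) and Assumptions 2.1–2.2 and have a point $x^\circ\in C^*$ with
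$$\|x_0-x^\circ\|\le R,\qquad\{x\in\mathrm{aff}\,C^*:\|x-x^\circ\|\le r\}\subseteq C^*.$$
A nonempty convex set has a relative interior point, so every problem satisfying the assumptions lies in such a class with $R,r>0$. If the solution is unique, $r$ is arbitrary. Put
$$D_k=\mathrm{dist}(x_k,C^*),\qquad N_\varepsilon=\#\{k:\ x_k\text{ is generated and }D_k\ge\varepsilon\}.$$

## 3. Convergence Analysis

Fix a problem in $\mathcal P(L,\gamma,R,r)$. We write $a\lesssim b$ if $a\le Kb$, where $K$ depends only on $p,\nu,L,\gamma,R,r$ and the parameters of the algorithm. We consider only iterations that produce $x_{k+1}$; there is at most one other. Define
$$s_k=\|x_k-z_k\|,\quad w_k=\|F(z_k)\|,\quad h_k=\frac{F(z_k)^T(x_k-z_k)}{w_k},\quad g_k(x)=\frac{F(z_k)^T(z_k-x)}{w_k}.$$
By monotonicity, the affine function $g_k$ is nonnegative on $C^*$.

**Lemma 3.1.** *The line search terminates, and for every $x^*\in C^*$,*
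$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\varpi(2-\varpi)h_k^2-2\varpi h_kg_k(x^*).\tag{3.1}$$
*Moreover, $D_{k+1}\le D_k\le R$ and*
$$\sigma s_k^2w_k^{m-1}\le h_k\le s_k\lesssim1.\tag{3.2}$$

*Proof.* As the trial step tends to zero, the left side of (2.2) has a positive limit and the right side tends to zero. So the line search terminates. The first two inequalities of (3.2) follow from (2.2) and Cauchy–Schwarz.

We have $x_{k+1}=P_C[x_k-\varpi h_kF(z_k)/w_k]$ and $F(z_k)^T(x_k-x^*)/w_k=h_k+g_k(x^*)$. Nonexpansiveness and expansion of the square give (3.1), and hence $D_{k+1}\le D_k\le R$. The same identity gives $h_k\le D_k$. Since $w_k\le L(R+s_k)^\nu$,
$$\sigma s_k^2\le Rw_k^{1-m}\le RL^{1-m}(R+s_k)^{2-\alpha}.$$
As $2-\alpha\le1$, this gives $s_k\lesssim1$. ∎

For non-Lipschitz $F$, (2.4) does not directly bound $\|d_k\|/\|F_k\|$. However, this ratio can be large only after a long step, which is enough for our purpose.

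**Lemma 3.2.** *There is a constant $K_1\lesssim1$ with the following property. Call $k$ regular if $\|F_k\|\le K_1s_k^\nu$. For each $k\ge2$, at least one of $k-1$ and $k$ is regular. If $p=\nu$, every index is regular.*

*Proof.* We first show that $\|d_k\|\le M\|F_k\|$, with $M\lesssim1$, implies $\|F_k\|\lesssim s_k^\nu$. If $t_k=\kappa$, then $\kappa c_0\|F_k\|\le s_k\lesssim s_k^\nu$.

Otherwise $z'=x_k+(t_k/\rho)d_k$ was rejected. Put $\mu=c_0/(2M)\le1/2$. We may assume $L(s_k/\rho)^\nu\le\mu\|F_k\|$, since otherwise the claim holds. Then $\|F(z')-F_k\|\le\mu\|F_k\|$. Thus $\|F(z')\|/\|F_k\|\in[1/2,3/2]$ and
$$\mu\|F_k\|\le-\frac{F(z')^Td_k}{\|d_k\|}<\frac{\sigma s_k}{\rho}\|F(z')\|^m.$$
It follows that $s_k\gtrsim\|F_k\|^{1-m}\gtrsim\|F_k\|^{1/\nu}$, because $1-m\le1/\nu$ and $\|F_k\|\le LR^\nu$. This proves the claim.

Now let $k\ge2$. If $\|y_{k-1}\|\le\|F_{k-1}\|$, the claim applies to $k$ by (2.4). If not, then since $x_{k-1}\in C$,
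$$\|F_{k-1}\|<\|y_{k-1}\|\le L\|x_k-x_{k-1}\|^\nu\le L(2s_{k-1})^\nu,$$
so $k-1$ is regular.

If $p=\nu$, then $\|F_k\|\le LD_{k-1}^\nu\lesssim\|F_{k-1}\|$ for $k\ge1$. By (2.4) and $d_0=-F_0$, the claim applies to every $k$. ∎

The next lemma is where $p<1$ matters. For subdifferentials, error bounds of this order are related to growth conditions in [14]. Our proof uses the calculation behind the transportation formula and the Brøndsted–Rockafellar property of enlargements [15]. It also uses Minty's theorem [16]: if $F$ is continuous and monotone on $R^n$, then $I+\omega F$ is onto for every $\omega>0$.

**Lemma 3.3.** *Let $p<1$ and $\delta_k=\mathrm{dist}(z_k,C^*)$. Then $g_k(\bar z_k)\gtrsim(\delta_k/w_k)^{1/(1-p)}$.*

*Proof.* Drop the index, translate so that $\bar z=0$, and put $f=F(z)$. Since $\delta\le R+s\lesssim1$, there is $\gamma_1\gtrsim1$ with $\gamma\min\{1,t\}^p\ge\gamma_1t^p$ on $[0,\delta]$. Define $\tau>0$ by
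$$\gamma_1(\tau\delta/2)^p=2\tau w.$$
As $w\ge\gamma_1\delta^p$, we have $\tau<1$.

Put $\omega=\delta/(2w)$ and choose $y$ with $y+\omega F(y)=\tau z+\omega\tau f$. Then $v=F(y)-\tau f$ satisfies $y-\tau z=-\omega v$. By monotonicity,
$$0\le\tau(F(y)-f)^T(y-z)+(1-\tau)F(y)^Ty=-\omega\|v\|^2+\tau(1-\tau)f^Tz.$$

Suppose that $\|v\|<\tau w$. Then $\|F(y)\|<2\tau w$ and $\|y-\tau z\|<\tau\delta/2$. Since $\mathrm{dist}(\tau z,C^*)=\tau\delta$, we get $\mathrm{dist}(y,C^*)>\tau\delta/2$. Assumption 2.2 then gives $\|F(y)\|\ge2\tau w$, a contradiction.

Hence $\tau f^Tz\ge\omega\tau^2w^2$, that is, $g(\bar z)\ge\tau\delta/2$. Substituting the value of $\tau$ finishes the proof. ∎

**Theorem 3.4.** *Apply Algorithm 2.3 to a problem in $\mathcal P(L,\gamma,R,r)$.*

*(a) If $E>0$, then $N_\varepsilon\lesssim\varepsilon^{-E}$ for all $\varepsilon>0$. In particular, $D_k=O(k^{-1/E})$.*

*(b) If $p=\nu$ and $m=1-1/\nu$, then $D_k$ converges to zero Q-linearly, unless the algorithm stops at a solution.*

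*Proof.* At a regular index, Assumption 2.2, the bound $w_k\le\|F_k\|+Ls_k^\nu$ and (3.2) give
$$s_k\gtrsim D_k^{p/\nu},\qquad w_k\lesssim s_k^\nu,\qquad h_k\gtrsim s_k^\alpha.\tag{3.3}$$
In (b), every index is regular and $\alpha=1$, so $h_k\gtrsim D_k$. Taking $x^*=\bar x_k$ in (3.1) proves (b).

For (a), fix $j$ with $D:=D_j>0$ and put
$$x^*=\bar x_j+\frac DR(x^\circ-\bar x_j)\in C^*.$$
Since $\|\bar x_j-x^\circ\|\le\|x_j-x^\circ\|\le R$, we have $\|x_j-x^*\|\le2D$. By (3.1), $\|x_k-x^*\|\le2D$ for all $k\ge j$, and
$$\sum_{k\ge j}\Delta_k\lesssim D^2,\qquad\text{where }\Delta_k=h_k^2+h_kg_k(x^*).\tag{3.4}$$

By convexity, $C^*$ contains the ball of radius $rD/R$ about $x^*$ in $\mathrm{aff}\,C^*$. Also $\|\bar z_k-x^*\|\le s_k+2D$ for $k\ge j$. So $x^*+\mu(x^*-\bar z_k)\in C^*$ for $\mu=rD/(R(s_k+2D))$. As $g_k$ is affine and nonnegative at this point,
$$g_k(x^*)\ge\frac{\mu}{1+\mu}\,g_k(\bar z_k)\gtrsim\frac{D}{D+s_k}\,g_k(\bar z_k).\tag{3.5}$$

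We claim that
$$\Delta_k\gtrsim D^{2+E}\quad\text{for every regular }k\ge j\text{ with }D_k\ge D/2.\tag{3.6}$$
Since $D\le R$, a lower bound with any exponent at most $2+E$ suffices. In Case III, (3.3) gives $h_k^2\gtrsim D^{2\alpha p/\nu}=D^{2+E_2}$.

Let $p<1$. If $s_k\le D/4$, then $\delta_k\ge D/4$, and Lemma 3.3 with (3.3) and (3.5) gives
$$\Delta_k\gtrsim\varphi(s_k),\qquad\varphi(s)=s^\alpha(D/s^\nu)^{1/(1-p)}.$$
The function $\varphi$ is a multiple of a power of $s$, and $\varphi(D^{p/\nu})=D^{2+E_1}$. By (3.3), for any $S>0$,
$$s_k\le\min\{D/4,S\}\quad\Longrightarrow\quad\Delta_k\gtrsim\min\{D^{2+E_1},\varphi(S)\}.\tag{3.7}$$

*Case II.* Take $S=D^\theta$. Since $1-\nu\theta=\alpha\theta(1-p)$, we have $\varphi(S)=D^{2\alpha\theta}=D^{2+E_2}$. If (3.7) does not apply, then $s_k\gtrsim D^\theta$, because $\theta\ge1$. In that event $h_k^2\gtrsim D^{2\alpha\theta}$.

*Case I.* Take $S=D$, so that $\varphi(S)=D^{\alpha+\lambda}$. The relation
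$$2\theta(\alpha+\lambda)-4\lambda=(\alpha-\lambda)(2-\alpha-\lambda)\le0$$
shows that $\alpha+\lambda\le2+E_2$. This settles $s_k\le D/4$.

For $s_k>D/4$, put $u=w_k^{1/\nu}$. Assumption 2.1 gives $\delta_k\gtrsim u$, so $g_k(\bar z_k)\gtrsim u^\lambda$. By (3.2), $h_k\gtrsim s_k^2u^{\alpha-2}$. With (3.5) we obtain
$$\Delta_k\gtrsim D^4u^{2\alpha-4}+D^2u^{\alpha+\lambda-2}.$$
The first term is nonincreasing in $u$ and the second is nondecreasing. At $u=D^{1/\theta}$ both equal $D^{2\lambda/\theta}=D^{2+E_2}$. This proves (3.6).

By (3.4), (3.6) and Lemma 3.2, the number of indices $k\ge j$ with $D_k\ge D/2$ is $\lesssim D^{-E}+1\lesssim D^{-E}$. Apply this to the first index $j$, if any, with $D_j\in[2^i\varepsilon,2^{i+1}\varepsilon)$. Summing over $i\ge0$ proves (a). ∎

## 4. Worst-Case Test Problems

In this section the implied constants depend only on $p$, $\nu$ and the parameters of the algorithm. We assume $E>0$, so that $E_1,E_2>0$. Let $f_1$ be the first component of $F$, let $e_1$ be the first unit vector, and put
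$$\pi(t)=\min\{\max\{t,0\},1\}.$$
For each $\beta\ge\nu$, the function $\pi(t)^\beta$ is nondecreasing and $\nu$-Hölder.

Both problems keep the residuals $F_k$ parallel. The following lemma then locates the trial point using only (2.3).

**Lemma 4.1.** *Suppose that $F_0,\dots,F_k$ are positive multiples of $e_1$ and that $F$ has no zero on the line $z(\zeta)=x_k-\zeta e_1$. Let $0<\zeta_0\le\kappa c_0\|F_k\|$ and $f_1(z(\zeta_1))=0$. Suppose that*
$$f_1(z(\zeta))\ge\sigma\zeta\|F(z(\zeta))\|^m\tag{4.1}$$
*for $\zeta_0\le\zeta\le\zeta_0/\rho$. Then $z_k=z(s_k)$, $\zeta_0\le s_k<\zeta_1$, and (4.1) holds at $\zeta=s_k$.*

*Proof.* By (2.3), $d_k$ is a negative multiple of $e_1$. So (2.2) is (4.1) with $\zeta=t_k\|d_k\|$. The trial lengths $\kappa\rho^i\|d_k\|$ start at or above $\zeta_0$, and therefore one of them lies in $[\zeta_0,\zeta_0/\rho]$. For $\zeta\ge\zeta_1$, monotonicity gives $f_1(z(\zeta))\le0$, so (4.1) fails. ∎

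**Problem 1.** Write $x=(a,b)\in R^2$ and let $C=\{b\ge|a|\}$, a rotated copy of $R^2_+$. Put $q=p/\nu\ge1$ and $\beta=q+pm\ge p$. Fix
$$0<\delta\le\min\{\kappa c_0,\ \rho/2,\ 2^{-\beta-1}\rho/\sigma\}.$$
With the norm $\omega(x)=\sqrt{a^2+(a-b)^2}$, define
$$\psi(x)=\frac{a-b}{\delta}+\int_0^{\omega(x)}q\min\{t,1\}^{q-1}\,dt,$$
$$F(x)=\delta\,\pi(\psi(x))^\nu\,\nabla\psi(x)+\big(\pi(a)^\beta-\pi(-a)^p,\ \ \pi(b)^p-\pi(-b)^p\big),\qquad F(0)=0.$$

**Theorem 4.2.** *The mapping of Problem 1 is the gradient of a convex function and satisfies Assumptions 2.1–2.2 with $C^*=\{0\}$. For a sufficiently small fixed $a_0>0$, the iterates starting at $(a_0,a_0)$ satisfy $D_k\gtrsim(k+1)^{-1/E_1}$ for all $k$.*

*Proof.* *The assumptions.* The function $\psi$ is convex and Lipschitz, with $\psi(0)=0$. Hence $G=\pi(\psi)^\nu\nabla\psi$, with $G(0)=0$, is the gradient of the convex function $\int_0^{\psi(x)}\pi(t)^\nu dt$. The second summand of $F$ is the $\nu$-Hölder gradient of a separable convex function.

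The gradient $\nabla\psi$ is bounded, and it is Lipschitz with constant $O(1/\|x\|)$ on the ball of radius $\|x\|/2$ about $x\neq0$. So for $x,y\ne0$,
$$\|G(x)-G(y)\|\lesssim\|x-y\|^\nu+\|x\|^\nu\min\{1,\|x-y\|/\|x\|\}\lesssim\|x-y\|^\nu.$$
By continuity, Assumption 2.1 follows.

Convexity gives $\nabla\psi(x)^Tx\ge\psi(x)\ge(a-b)/\delta$. Therefore
$$F(x)^Tx\ge\pi(a-b)^p(a-b)+\pi(-a)^p(-a)+\pi(|b|)^p|b|.$$
All three terms are nonnegative, and one of $a-b$, $-a$, $|b|$ is at least $\|x\|/3$. This proves Assumption 2.2.

*The iterates.* Suppose that $x_0,\dots,x_k$ lie on the segment $\{(a,a):0<a\le1\}$, and write $x_k=(a,a)$. On this segment $\omega=a$, $\nabla\omega=e_1$ and $\psi=a^q$, so
$$F(a,a)=\big(a^p(1+\delta qa^{q-1})+a^\beta\big)e_1.$$
For $\delta a^q\le\zeta\le a$ we have $\omega(z(\zeta))\le a$, and hence $\psi(z(\zeta))\le0$. Thus
$$F(z(\zeta))=\big((a-\zeta)^\beta,\ a^p\big),\qquad a^p\le\|F(z(\zeta))\|\le2a^p.\tag{4.2}$$

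Take $\zeta_0=\delta a^q\le\kappa c_0a^p$ and $\zeta_1=a$. On $[\zeta_0,\zeta_0/\rho]$ we have $\zeta\le a/2$. There the left side of (4.1) is at least $2^{-\beta}a^\beta$ and the right side is at most $2\sigma\delta a^\beta/\rho$. So Lemma 4.1 applies. From (4.1) and (4.2) at $\zeta=s_k$ we get $s_k\lesssim a^q$, and then
$$h_k\le a^{\beta-p}s_k\lesssim a^{\beta-p+q}=a^{1+E_1}.$$

The second component of $F(z_k)$ is at least its first, and both are positive. So the projection of $x_k-\varpi\xi_kF(z_k)$ onto the half-plane $\{b\ge a\}\supset C$ is a point $(a',a')$ with
$$0\le a-a'\le2h_k\le Ka^{1+E_1}$$
for a constant $K$. Choose $a_0\le1$ with $Ka_0^{E_1}\le1/2$. For $a\le a_0$ we get $a'\ge a/2$, so this point lies in $C$ and equals $x_{k+1}$.

By induction, $x_k=(a_k,a_k)$ with $a_k\ge a_{k+1}\ge a_k(1-Ka_k^{E_1})$. Hence $a_{k+1}^{-E_1}-a_k^{-E_1}\lesssim1$, and the result follows. ∎

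The second problem contains a rotation. It gives $F(z_k)$ a large component normal to $C$, which shortens the step and is then removed by the projection.

**Problem 2.** Put $\Lambda=2/\rho$ and $c_p=\frac34(2/5)^p$. Fix $\delta\in(0,1]$ with
$$\delta\sigma\Lambda(4+\Lambda)\le1,\qquad 2\Lambda(3\Lambda)^p\delta\le c_p/4.\tag{4.3}$$
For a small $\ell>0$, set
$$s=\delta\ell^\theta,\quad w=\min\{\ell,\ell^\theta\}^\nu,\quad H=\ell^{2\theta}w^{m-1},\quad\eta=wH,\quad A=\eta/\ell,\quad\varepsilon=\max\{s,\ell\}.$$
We take $\ell$ so small that $\varepsilon\le1/2$ and, in Case I, $s\ge\ell$. In Cases II and III we have $s\le\ell$. Every sufficiently small $\varepsilon$ arises in this way.

Write $x=(a,u)\in R\times R^2$, $t=\|u\|$ and $Ju=(-u_2,u_1)$. Define $Q(0)=T(0)=0$ and
$$Q(u)=\big(1-\pi(t-2)^2\big)Ju+6\pi(t-2)\frac ut,$$
$$T(u)=wQ(u/\ell)+\big(\min\{t^p,A\}+\pi(t-2\ell)^p\big)\frac ut.$$
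Let
$$n_1=\frac{(1,0,-1)}{2s},\quad n_2=\Big(\frac1s,\frac\Lambda\ell,0\Big),\quad n_3=\Big(\frac2s,-\frac1\ell,0\Big),\quad n_4=-(1,\Lambda,0).$$
Put $\delta'=0$ in Case I and $\delta'=\delta$ otherwise. The mapping is
$$\begin{aligned}F(x)={}&\frac{2}{\kappa c_0}\pi(a)^\nu e_1+(0,T(u))+4ws\,\pi(n_1^Tx)\,n_1+\eta\,\pi(n_2^Tx)\,n_2\\&+(1+\Lambda)\eta\,\pi(n_3^Tx)\,n_3+\delta'\pi(n_4^Tx)^p\,n_4.\end{aligned}\tag{4.4}$$
Let $v=(s,\ell,0)$ and $x_0=2v$. In Case I, $C$ is the convex cone generated by $v$ and $-e_1$. In Cases II and III, $C$ is the ray generated by $v$.

**Theorem 4.3.** *There are $L,\gamma>0$, independent of $\ell$, such that Problem 2 belongs to $\mathcal P(L,\gamma,3,1)$. For all sufficiently small $\ell$, its iterates satisfy $N_\varepsilon\gtrsim\varepsilon^{-E_2}$.*

*Proof.* *The scales.* In Case I, $H=\ell^\lambda$. In Cases II and III, $H=\ell^{\alpha\theta}$. Hence
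$$H\le\min\{\ell,\ell^\theta\},\qquad H^2/\varepsilon^2\lesssim\varepsilon^{E_2}.\tag{4.5}$$
We also have
$$A\le\ell^p,\qquad wt/\ell\ge t^p\quad\text{for }A^{1/p}\le t\le\ell.\tag{4.6}$$
Indeed, in Cases I and II the definitions of $\lambda$ and $\theta$ give $A=wH/\ell=H^p$. So the second inequality is an equality at $t=H$, and it persists for larger $t$ because $p<1$. In Case III, $A\le w=\ell^p$ and $p\ge1$.

*Monotonicity and Hölder continuity.* The mapping $Q$ is bounded and Lipschitz. It is skew linear for $t<2$ and is the gradient of $6\|u\|$ for $t>3$. For $2<t<3$, the symmetric part of its Jacobian in the polar frame is
$$\begin{pmatrix}6&-t(t-2)\\-t(t-2)&6(t-2)/t\end{pmatrix}.$$
This matrix is positive semidefinite because $t^3(t-2)\le36$. Integration along segments shows that $Q$ is monotone. The mapping $wQ(u/\ell)$ has $\nu$-Hölder constant $\lesssim w/\ell^\nu\le1$.

The rest of $T$ has the form $f(t)u/t$, where $f$ is nondecreasing, $f(0)=0$, and $f$ is $\nu$-Hölder uniformly in $\ell$. It is the gradient of a convex function, and it is uniformly $\nu$-Hölder by the estimate used for $G$ above.

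Each remaining summand has the form $f(n^Tx)n$ with $f$ nondecreasing, so it is monotone. The first and last summands of (4.4) are $\nu$-Hölder and do not depend on $\ell$. The mapping $\pi(n^Tx)n$ has Hölder constant at most $\|n\|^{1+\nu}$. Since $w\lesssim s^\nu$, and $\eta\lesssim\min\{s,\ell\}^{1+\nu}$ by (4.5), Assumption 2.1 holds uniformly in $\ell$.

*The error bound.* Let $Z=\{ae_1:a\le0\}$ in Case I and $Z=\{0\}$ otherwise. Every summand $G$ of (4.4) is monotone and vanishes on $Z$. So for $d=\mathrm{dist}(x,Z)>0$, each summand satisfies
$$\|F(x)\|\ge G(x)^T(x-P_Zx)/d.\tag{4.7}$$
We must show that $\|F(x)\|\gtrsim\pi(d)^p$.

If $a>2\Lambda t$, then $d\le2a$, and we apply (4.7) to the first summand. If $Z=\{0\}$ and $a<-2\Lambda t$, then $n_4^Tx\ge d/4$, and we apply it to the last summand.

At all other points, $t\le d\le3\Lambda t$. Applying (4.7) to $(0,T)$ gives
$$\|F(x)\|\gtrsim\min\{t^p,A\}+\pi(t-2\ell)^p.$$
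This suffices unless $A^{1/p}<t<5\ell/2$. In that range it gives $\|F(x)\|\gtrsim A$. Moreover, the component of $T(u)$ along $Ju$ gives
$$\|T(u)\|\ge\tfrac34wt/\ell\ge c_pt^p,$$
by (4.6) and its consequence $w\ge\ell^p$.

Let $\tilde F$ be $F$ without its last summand, and put $\mu=2w\,\pi(n_1^Tx)$. Every summand of $\tilde F$ has a nonnegative first component, so the first component of $\tilde F(x)$ is at least $\mu$. Its $u$-part differs from $T(u)$ by at most $\mu+(1+2\Lambda)A$. Therefore
$$c_pt^p\le2\|\tilde F(x)\|+(1+2\Lambda)A.$$
If $\delta'\ne0$, then $|n_4^Tx|\le3\Lambda t$ at these points, so (4.3) gives $\|F(x)-\tilde F(x)\|\le c_pt^p/4$. In every case, then, $t^p\lesssim\|F(x)\|+A\lesssim\|F(x)\|$.

Since $Z\subseteq C$, we conclude that $C^*=Z$ and that Assumption 2.2 holds uniformly in $\ell$. For membership in the class, take $x^\circ=-e_1$ in Case I and $x^\circ=0$ otherwise.

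*The iterates.* Suppose that $x_0,\dots,x_k$ lie on the segment $\{\tau v:1\le\tau\le2\}$, and write $x_k=\tau v$. On this segment $T(u)=(A,\tau w)$, and the four values $\pi(n_i^Tx)$ are $\tau/2,1,1,0$. The last two components of $F$ are therefore
$$A+\Lambda A-(1+\Lambda)A=0,\qquad\tau w-\tau w=0.$$
Its first component is at least $2s/(\kappa c_0)$.

Take $\zeta_0=2s$ and $\zeta_1=(1+\Lambda)\tau s$. For $\zeta_0\le\zeta\le\zeta_1$, the first coordinate of $z(\zeta)$ lies in $[-\Lambda\tau s,0]$. Only the second and fourth summands of (4.4) can be nonzero there; the last vanishes because $\delta'=0$ or $s\le\ell$. So
$$F(z(\zeta))=\big(\chi\eta/s,\ (1+\chi\Lambda)A,\ \tau w\big),\qquad\chi=\pi\big((1+\Lambda)\tau-\zeta/s\big).\tag{4.8}$$
By (4.5), $w\le\|F(z(\zeta))\|\le(4+\Lambda)w/\delta$.

On $[\zeta_0,\zeta_0/\rho]=[2s,\Lambda s]$ we have $\chi=1$. There the left side of (4.1) is $\eta/s=sw^m/\delta^2$, and the right side is at most $\sigma\Lambda(4+\Lambda)sw^m/\delta$. By (4.3), Lemma 4.1 applies. Hence $F(z_k)$ has the form (4.8), and
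$$0<\xi_k\le\frac{2(1+\Lambda)\eta}{w^2},\qquad0<F(z_k)^Tv\le(2+\Lambda)\eta.$$
The projection of $x'=x_k-\varpi\xi_kF(z_k)$ onto the line spanned by $v$ is therefore $\tau'v$, where
$$0<\tau-\tau'\lesssim\frac{\eta^2}{w^2\|v\|^2}\le\frac{H^2}{\varepsilon^2}\lesssim\varepsilon^{E_2}.\tag{4.9}$$
For small $\ell$ we have $\tau'>0$. Thus $x_{k+1}=\tau'v$ in Cases II and III.

In Case I, $C$ lies in the half-plane $\{u_2=0,\ \ell a-su_1\le0\}$, whose boundary is the line spanned by $v$. Since $s\ge\ell$,
$$(\ell,-s,0)^Tx'=\varpi\xi_k\eta\Big((1+\chi\Lambda)\frac s\ell-\chi\frac\ell s\Big)>0.$$
So the projection of $x'$ onto the half-plane is $\tau'v\in C$, and again $x_{k+1}=\tau'v$.

The iteration starts at $\tau=2$. By (4.9), at least a constant multiple of $\varepsilon^{-E_2}$ iterates have $\tau\ge1$. Each of them has $D_k=\tau\|v\|\ge\varepsilon$. ∎

**Theorem 4.4.** *Fix $\nu\in(0,1]$, $p\ge\nu$ and any parameters of Algorithm 2.3, with $(p,m)\ne(\nu,1-1/\nu)$. There are $L_0,\gamma_0>0$ such that, for all fixed $L\ge L_0$, $0<\gamma\le\gamma_0$, $R\ge3$ and $0<r\le1$,*
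$$\sup_{\mathcal P(L,\gamma,R,r)}N_\varepsilon=\Theta(\varepsilon^{-E})\quad\text{as }\varepsilon\to0.$$
*This order is attained in dimension at most three, with $C$ a polyhedral cone. The class also contains a fixed planar problem on which $D_k$ does not converge even R-linearly.*

*Proof.* Combine Theorems 3.4, 4.2 and 4.3. ∎

**Remark 4.5.** The lower bounds use only (2.3). They therefore hold for every rule that chooses a sufficient descent direction in the span of $F_0,\dots,F_k$, whatever its spectral and conjugate gradient coefficients. If such a rule also satisfies $\|d_k\|\le M\|F_k\|$ for a fixed $M$, the first part of the proof of Lemma 3.2 makes every index regular. Theorems 3.4 and 4.4 then hold for that rule too.

## 5. Conclusion

We have found the worst-case iteration complexity of the RMIL projection method for monotone mappings with any compatible Hölder and error bound exponents. With the original line search, linear convergence on all such problems holds only for $p=\nu=1$. Under the squared-residual bound of [6] with $\nu=1/2$, the largest exponent that bound permits, the complexity is $\Theta(\varepsilon^{-2/3})$. No direction rule satisfying (2.3) improves this order. Changing the line search does: the weight $\|F(z)\|^{-1}$ gives a Q-linear rate. In general, the best weight in our range is $m=1-1/\nu$, which requires knowledge of $\nu$.

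Two questions remain open. Both constructions use an active constraint, and we have not determined the exponent for $C=R^n$. Also, when $E_2>E_1$ the extremal problem depends on $\varepsilon$, and we have not shown that a single problem attains that exponent.
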